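# The Basic Semidefinite Relaxation of Max-Bisection Has Integrality Ratio at Least 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every graph with an even number of vertices and nonnegative edge weights has a bisection whose weight is at least 3/4 of the value of the basic semidefinite relaxation of Max-Bisection. Such a bisection can be found in randomized polynomial time. The best previous bound for this relaxation was about 0.703 and used triangle inequalities, which we do not need. The new tool is a swapping step that prefers the vertices which tend to fall on the larger side of a random hyperplane.

*Key words:* Max-Bisection problem, Semidefinite programming, Integrality ratio, Outward rotation, Vertex swapping.

## 1. Introduction

Let $G=(V,E)$ be a graph with an even number $n$ of vertices and with edge weights $w_{ij}\ge 0$, where non-edges have weight zero. For $S\subseteq V$, let $w(S)$ be the weight of the edges between $S$ and $V\setminus S$. The Max-Bisection problem (MB) asks for the maximum of $w(S)$ subject to $|S|=n/2$. Its basic semidefinite programming (SDP) relaxation is that of Goemans and Williamson [7] for Max-Cut, with the added condition that the vectors sum to zero. The *integrality ratio* of the relaxation is the infimum, over all instances, of the optimum of MB divided by the SDP value.

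Frieze and Jerrum [6] proved the lower bound 0.651 on this ratio. They cut the vectors by a random hyperplane and then swap vertices out of the larger side. Ye [13] obtained 0.699 by using outward rotations (see also [14]). With triangle inequalities added to the relaxation, Halperin and Zwick [9] obtained 0.7016, and Feige and Langberg [5] obtained 0.7028. For regular graphs, Feige, Karpinski and Langberg [4] obtained 0.795. In the other direction, Guruswami et al. [8] found graphs whose SDP value is the total weight although no bisection comes close to it. Further gap instances appear in [3].

Raghavendra and Tan [10] and Austrin, Benabbas and Georgiou [2] later reached the approximation ratios 0.85 and 0.8776. Their algorithms round high levels of the Lasserre hierarchy and are measured against those stronger relaxations, so they give no bound for the basic one. To our knowledge, the lower bound on its integrality ratio has remained at about 0.703.

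Xu and Han [11] studied the guarantee as a function of $A$, the SDP value divided by the total weight (see also [12]). They ended with guesses about how close the normalized optimum $B$ is to $A$. Their tabulated lower bound on $B/A$ is below $3/4$ from $A=0.72$ onward. It falls to 0.7017 at $A=0.91$ and recovers only to 0.7456 at $A=1$. Is the depth of this valley forced by the relaxation, or does it come from the swapping step?

We show that the whole part of the valley below $3/4$ disappears when the swapping is done differently: $B>\frac34A$ for every instance, with or without triangle inequalities. This is a result about the basic relaxation, and it does not improve the approximation ratio of [2].

The earlier analyses for general graphs charge for swapping as if the moved vertices were chosen uniformly from the larger side. We instead compute a number $e_i\in[-1,1]$ that measures the tendency of vertex $i$ to lie on the larger side, and we move vertices at rates proportional to $1+e_i$. The average of the $e_i$ is proportional to the mean square imbalance, so these rates are high when much swapping is needed. Since $e_i$ is an odd function of the vector of $i$, the two ends of an antipodal edge cannot both have a high rate. If both ends of some other edge do, then that edge often lies inside the larger side, where moving one end gains weight.

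A gain from edges inside the larger side was used for regular graphs in [4]. We also use the second-moment bound on the imbalance from [6, 13], the fractional view of outward rotations from [5], and pipage rounding [1].

## 2. SDP Relaxation of MB and Weighted Swapping

In $\pm1$ variables, MB is the program

$$
w^*:=\max\Big\{\frac12\sum_{i<j}w_{ij}(1-z_iz_j)\ :\ \sum_{i}z_i=0,\ \ z_i\in\{-1,1\}\Big\}.\tag{2.1}
$$

Its basic relaxation is

$$
w^{\rm SDP}:=\max\Big\{\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\ :\ \sum_i v_i=0,\ \ \|v_i\|=1,\ \ v_i\in\mathbb R^n\Big\}.\tag{2.2}
$$

Triangle inequalities can only decrease $w^{\rm SDP}$. Hence a lower bound on $w^*/w^{\rm SDP}$ also holds for the relaxation used in [5, 9, 11].

We use the following notation.

- $W=\sum_{i<j}w_{ij}$, assumed positive, and $\bar w_{ij}=w_{ij}/W$.
- $A=w^{\rm SDP}/W$ and $B=w^*/W$.
- $\langle z\rangle=\frac1n\sum_i z_i$ for $z\in\mathbb R^n$. Products inside $\langle\cdot\rangle$ are coordinatewise.
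- $F_{ij}(p)=p_i(1-p_j)+p_j(1-p_i)$ and $F(p)=\sum_{i<j}\bar w_{ij}F_{ij}(p)$, for $p\in[0,1]^n$.

The first lemma, due to Ageev and Sviridenko [1], allows us to work with fractional sets.

**Lemma 2.1.** *Given $p\in[0,1]^n$ with $\langle p\rangle=1/2$, one can find in polynomial time a set $S$ with $|S|=n/2$ and $w(S)\ge W\cdot F(p)$.*

*Proof.* The sum of the coordinates is an integer. So if $p$ is not integral, it has two fractional coordinates $p_i,p_j$. Replace them by $p_i+s$ and $p_j-s$. Then $F$ is a convex function of $s$, since it has degree at most two and the coefficient of $s^2$ is $2\bar w_{ij}\ge0$. At one end of the feasible interval for $s$, the value of $F$ is no smaller and one more coordinate is integral. Repeat at most $n$ times. ∎

Throughout the paper we fix

$$
\rho=0.94,\qquad \beta=0.0536,\qquad K(s)=\frac2\pi\arcsin(\rho s).
$$

**Lemma 2.2.** *Let $c=2\rho/(\pi\cos 0.6)=0.72506\ldots$. Then $|K(s)-cs|\le\beta$ for $s\in[-1,1]$. Consequently, for every feasible solution of (2.2), the numbers*

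$$
e_i=\frac1{\beta n}\sum_{j=1}^nK(v_i\cdot v_j)\tag{2.3}
$$

*lie in $[-1,1]$.*

*Proof.* The function $K(s)-cs$ is odd, and it is convex on $[0,1]$. Its minimum on $[0,1]$ is attained where $\rho s=\sin0.6$, and equals $-\frac2\pi(\tan0.6-0.6)=-0.05356\ldots$. Its values at $0$ and $1$ are $0$ and $0.05328\ldots$. This proves the first claim. The second follows because $\sum_jv_i\cdot v_j=0$. ∎

**Weighted Swapping Algorithm**

Step 1. **Solving:** Find an optimal solution $v_1,\dots,v_n$ of (2.2).

Step 2. **Weighting:** Compute $e_i$ from (2.3), and put $\psi_i=(1+e_i)/2$.

Step 3. **Rotating and Projecting:** Draw a standard Gaussian vector $g$ and put
$$p_i=\Phi\big(\sqrt{\rho/(1-\rho)}\;v_i\cdot g\big),$$
where $\Phi$ is the standard normal distribution function. If $\langle p\rangle<1/2$, replace every $p_i$ by $1-p_i$. Let $b=2\langle p\rangle-1\in[0,1]$ be the imbalance.

Step 4. **Swapping:** Put $\lambda=b/(2\langle\psi p\rangle)$, with $\lambda=0$ if $b=0$. Form the two vectors
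$$p_i'=\frac{p_i}{1+b},\qquad p_i''=(1-\lambda\psi_i)\,p_i .$$

Step 5. **Rounding:** Apply Lemma 2.1 to whichever of $p',p''$ has the larger value of $F$.

Before the possible complementation in Step 3, $p_i$ is the probability, given $g$, that outward rotation and hyperplane rounding put $i$ on the positive side. The vector $p'$ describes uniform swapping, and $p''$ describes weighted swapping. Lemma 3.4 will show that both satisfy the hypothesis of Lemma 2.1. The output is therefore a bisection of weight at least $WM$, where

$$M=\max\{F(p'),F(p'')\}.$$

## 3. Analysis of the Algorithm

Put $t_{ij}=(1-v_i\cdot v_j)/2$, so that $A=\sum_{i<j}\bar w_{ij}t_{ij}$. As in [11], the value of an edge before swapping is described by

$$
h(t)=\frac1\pi\arccos\big(\rho(1-2t)\big)=\frac{1-K(1-2t)}2 .
$$

We write $x_i=2p_i-1$, $\bar\psi_i=1-\psi_i$ and $\kappa=\langle e\rangle$. The numbers $e_i,\psi_i,\kappa$ are deterministic, while $p,x,b,\lambda,M$ depend on $g$.

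**Lemma 3.3.** *For all $i,j$,*

$$
E[F_{ij}(p)]=h(t_{ij}),\qquad E[bx_i]=\beta e_i,\qquad E[b^2]=\beta\kappa .
$$

*In particular, $0\le\kappa\le1$.*

*Proof.* The complementation in Step 3 does not change $x_ix_j$. Let $N,N'$ be standard normal variables, independent of each other and of $g$. Then

$$
E[x_ix_j]=E\Big[\operatorname{sgn}\big(\sqrt\rho\,v_i\cdot g+\sqrt{1-\rho}\,N\big)\operatorname{sgn}\big(\sqrt\rho\,v_j\cdot g+\sqrt{1-\rho}\,N'\big)\Big]=K(v_i\cdot v_j),
$$

because the signs of two jointly Gaussian standard variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. This holds also for $i=j$. The three identities now follow from $F_{ij}(p)=(1-x_ix_j)/2$ and $b=\langle x\rangle$. ∎

The difficulty with $p''$ is the random denominator in $\lambda$. We remove it by combining the two candidates with suitable random coefficients. Define

$$
\xi=2\langle\bar\psi p\rangle,\qquad \omega=1+b+b\xi,
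$$

$$
Y_{ij}=\bar\psi_i\,p_i(1-p_j)+\bar\psi_j\,p_j(1-p_i)+(\psi_i+\psi_j-2\lambda\psi_i\psi_j)\,p_ip_j .\tag{3.1}
$$

**Lemma 3.4.** *For every $g$, the vectors $p',p''$ lie in $[0,1]^n$ and have average $1/2$. Moreover $1\le\omega\le3$, we have $\lambda\le b/(b+\kappa)$ whenever $b>0$, and*

$$
\omega M\ge\sum_{i<j}\bar w_{ij}\big(F_{ij}(p)+bY_{ij}\big).\tag{3.2}
$$

*Proof.* We have $0\le\xi\le2\langle\bar\psi\rangle=1-\kappa$, which gives the bounds on $\omega$. Put

$$D=2\langle\psi p\rangle=1+b-\xi\ge b+\kappa .$$

Then $\lambda D=b$. This gives the bound on $\lambda$, and in particular $0\le\lambda\le1$. Since $\langle p\rangle=(1+b)/2$, the claims about $p'$ and $p''$ follow.

Expanding $F_{ij}(p'')$ gives $F_{ij}(p'')=(1-\lambda)F_{ij}(p)+\lambda Y_{ij}$. Hence

$$
D\,F_{ij}(p'')=(1-\xi)F_{ij}(p)+bY_{ij}.\tag{3.3}
$$

For uniform swapping,

$$
(1+b)F_{ij}(p')=p_i+p_j-\frac{2p_ip_j}{1+b}\ge F_{ij}(p).\tag{3.4}
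$$

Add $\xi$ times (3.4) to (3.3), and sum with weights $\bar w_{ij}$. The coefficients of $F(p'')$ and $F(p')$ are nonnegative, and their sum is $D+\xi(1+b)=\omega$. This proves (3.2). ∎

**Lemma 3.5.** *We have*

$$
E[\omega]\le1+\frac\beta8+\frac{3-\kappa}2E[b].
$$

*Proof.* Since $\xi=\frac12\langle(1-e)(1+x)\rangle$, Lemma 3.3 gives

$$
E[b\xi]=\frac{1-\kappa}2E[b]+\frac\beta2\langle e(1-e)\rangle .
$$

Now use $e_i(1-e_i)\le1/4$. ∎

The next lemma bounds the cost of swapping on one edge. Its three bounds come from the extreme cases in which no end, one end or both ends of the edge have $\psi=1$. For $0\le a\le3/4$ put

$$
m(a)=\max_{0\le k\le1}k\Big(\frac{a(3-k^2)}2-\frac12\Big).
$$

The function $m$ is nondecreasing and convex, being a maximum of nondecreasing affine functions. For $a\ge1/3$ it equals $(a-\frac13)^{3/2}/\sqrt a$.

**Lemma 3.6.** *Let $i\ne j$ and $0\le a\le3/4$. Write $h=h(t_{ij})$ and $a'=a(3-\kappa)/2$. Then*

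$$E[b(a'-Y_{ij})]\le\max\{C_0,C_1,C_2\},$$

*where*

$$
C_0=\sqrt{\beta\Big(a^2(1-h)+\frac1{1296}\Big)},\qquad
C_1=\frac\beta2+\sqrt\beta\,m(a),\qquad
C_2=\frac\beta2+\frac{a^2h}6+\frac{1-h}{243}.
$$

*Proof.* If $\kappa=0$, then $b=0$ almost surely and the claim is clear. Assume $\kappa>0$. Write $f=F_{ij}(p)\in[0,1]$, so that $E[f]=h$, and put

$$
q_0=\bar\psi_i\bar\psi_j,\qquad q_1=\psi_i\bar\psi_j+\bar\psi_i\psi_j,\qquad q_2=\psi_i\psi_j .
$$

These three numbers are nonnegative and sum to 1. For fixed $p$ and $\lambda$, the expression (3.1) is affine in each of $\psi_i,\psi_j$. Interpolating between its values at $\psi_i,\psi_j\in\{0,1\}$ gives

$$
Y_{ij}=q_0f+\psi_i\bar\psi_j\,p_j+\bar\psi_i\psi_j\,p_i+2q_2(1-\lambda)p_ip_j .
$$

Using $p=(1+x)/2$ and $2p_ip_j=1-f+(x_i+x_j)/2$, we obtain

$$
Y_{ij}=q_0f+\frac{q_1}2+q_2(1-f-2\lambda p_ip_j)+\frac{\psi_ix_j+\psi_jx_i}2 .
$$

By Lemma 3.3 and the identity $e=\psi-\bar\psi$,

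$$
E\Big[b\,\frac{\psi_ix_j+\psi_jx_i}2\Big]=\frac\beta2(\psi_ie_j+\psi_je_i)=\beta q_2-\frac\beta2q_1 .
$$

Therefore

$$
E[b(a'-Y_{ij})]=q_0L_0+q_1\Big(L_1+\frac\beta2\Big)+q_2(L_2-\beta),\tag{3.5}
$$

where

$$
L_0=E[b(a'-f)],\qquad L_1=\Big(a'-\frac12\Big)E[b],\qquad L_2=E[b(a'-1+f+2\lambda p_ip_j)].
$$

Put $k=\sqrt\kappa\in(0,1]$ and $\tau=b/k$, so that $E[\tau^2]=\beta$. Since $a'=a(3-k^2)/2$ and $a\le3/4$, maximizing over $k$ gives

$$
ka'\le a,\qquad k(a'-1)\le\frac{k-3k^3}8\le\frac1{36},\qquad k\Big(a'-\frac78\Big)\le\frac{2k-3k^3}8\le\frac1{\sqrt{162}}.\tag{3.6}
$$

*Bound on $L_0$.* By (3.6),

$$
b(a'-f)=\tau\big(ka'(1-f)+k(a'-1)f\big)\le\tau\Big(a(1-f)+\frac f{36}\Big).
$$

By convexity, the square of the last bracket is at most $a^2(1-f)+f/1296$. The Cauchy–Schwarz inequality then gives $L_0\le C_0$.

*Bound on $L_1$.* We have $L_1=k(a'-\frac12)E[\tau]\le m(a)\sqrt\beta$. So $L_1+\beta/2\le C_1$.

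*Bound on $L_2$.* Since $p_ip_j\le1-f$,

$$
b(a'-1+f+2\lambda p_ip_j)\le f\cdot ba'+(1-f)\cdot b(a'-1+2\lambda).\tag{3.7}
$$

For the first term, (3.6) gives

$$
ba'\le a\tau\le\frac32\tau^2+\frac{a^2}6 .
$$

For the second term, Lemma 3.4 gives $\lambda\le\tau/(\tau+k)$. Also $16\tau k\le(9\tau+k)(\tau+k)$, since the difference is $(3\tau-k)^2$. Hence $2b\lambda\le\tau(9\tau+k)/8$, and by (3.6),

$$
b(a'-1+2\lambda)\le\frac98\tau^2+\tau k\Big(a'-\frac78\Big)\le\frac98\tau^2+\frac\tau{\sqrt{162}}\le\frac32\tau^2+\frac1{243}.
$$

Taking expectations in (3.7), we get

$$L_2\le\frac32\beta+\frac{a^2h}6+\frac{1-h}{243},$$

that is, $L_2-\beta\le C_2$. The lemma now follows from (3.5). ∎

It remains to check an inequality in one variable.

**Lemma 3.7.** *Let $0\le t\le1$, and take $a=3t/4$ and $h=h(t)$ in the formulas for $C_0,C_1,C_2$. Then*

$$
h-\Big(1+\frac\beta8\Big)a\ \ge\ \max\{C_0,C_1,C_2\}+0.002 .\tag{3.8}
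$$

*Proof.* Lemma 2.2 with $s=1-2t$ gives

$$
h(t)\ge\frac{1-\beta-c}2+ct\ge0.11+0.725\,t\qquad(0\le t\le1).\tag{3.9}
$$

For $t\ge1/2$ we have $h(t)=\frac12+\frac1\pi\arcsin u$ with $u=\rho(2t-1)\ge0$. On $[0,1]$ the function $\arcsin$ lies above its tangent at $4/5$, which gives

$$
h(t)\ge0.997\,t-0.128\qquad(1/2\le t\le1).\tag{3.10}
$$

Let $\ell(t)$ equal $0.0837$ on $[0,7/8]$ and increase linearly to $0.1139$ on $[7/8,1]$. We have $(1+\beta/8)a=0.755025\,t$. Using (3.9) on the first interval and (3.10) on the second, we see that the left side of (3.8) is at least $\ell(t)$.

We now bound the right side. By (3.9),

$$
a^2(1-h)\le\frac9{16}t^2(0.89-0.725\,t)\le\frac9{16}\cdot\frac{4\,(0.89)^3}{27\,(0.725)^2}<0.1118 .
$$

So $C_0\le0.0777$ for all $t$.

The function $C_1$ is nondecreasing and convex in $t$. Its values at $t=7/8$ and $t=1$ are bounded using $m(21/32)<0.2266$ and $m(3/4)<0.3106$.

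Finally,

$$
C_2=\frac\beta2+\frac1{243}+\Big(\frac{3t^2}{32}-\frac1{243}\Big)h(t).
$$

For $t\le7/8$ we have $0\le h(t)<3/4$, because $\frac34\rho<1/\sqrt2$. Also $h(1)<0.89$. On $[7/8,1]$ both factors of the last product are positive, increasing and convex, so $C_2$ is convex there.

These estimates give Table 1.

**Table 1:** The function $\ell$ and upper bounds on $C_0,C_1,C_2$.

| $t$ | $\ell(t)$ | $C_0$ | $C_1$ | $C_2$ |
|---|---|---|---|---|
| $0\le t\le 7/8$ | 0.0837 | 0.0777 | 0.0793 | 0.0817 |
| $t=1$ | 0.1139 | 0.0777 | 0.0988 | 0.1107 |

In both rows, $\ell$ exceeds each bound by at least $0.002$. On $[7/8,1]$ the function $\ell$ is linear and $\max\{0.0777,C_1,C_2\}$ is convex, so the same margin holds throughout that interval. ∎

We can now prove the main result.

**Theorem 3.8.** *Let $G$ have an even number of vertices and nonnegative edge weights with $W>0$. With probability at least $1/3000$, one run of the Weighted Swapping Algorithm returns a bisection $S$ with*

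$$
w(S)\ge\frac34\,w^{\rm SDP}+\frac W{3000}.
$$

*In particular $B>\frac34A$. The integrality ratio of (2.2), with or without triangle inequalities, is at least $3/4$.*

*Proof.* Put $a_{ij}=3t_{ij}/4$. Lemmas 3.3, 3.6 and 3.7, followed by Lemma 3.5, give

$$
E[F_{ij}(p)+bY_{ij}]\ge a_{ij}\Big(1+\frac\beta8+\frac{3-\kappa}2E[b]\Big)+0.002\ge a_{ij}E[\omega]+0.002 .
$$

Sum with weights $\bar w_{ij}$ and apply (3.2). Since $\sum_{i<j}\bar w_{ij}a_{ij}=\frac34A$, we obtain

$$
E\Big[\omega\Big(M-\frac34A\Big)\Big]\ge0.002 .
$$

Let $\Delta=M-\frac34A-\frac1{3000}$. As $1\le\omega\le3$ and $\Delta\le1$,

$$0.001\le E[\omega\Delta]\le3\Pr[\Delta>0].$$

The output has weight at least $WM$, and the theorem follows. ∎

Repeating Steps 3–5 and keeping the best bisection makes the failure probability exponentially small in the number of repetitions. We have described the algorithm in real arithmetic, as usual. The surplus $W/3000$ leaves room for solving (2.2) only approximately.

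The proof uses only the feasibility of the vectors, with $A$ read as their normalized objective value. The result therefore has a form that mentions no graph.

**Corollary 3.9.** *Let $n$ be even, and let $v_1,\dots,v_n$ be unit vectors with sum zero. There is a probability distribution on the bisections of $\{1,\dots,n\}$ that separates each pair $i,j$ with probability at least $\frac38(1-v_i\cdot v_j)$.*

*Proof.* Consider the finite game in which one player picks a bisection and the other picks a pair $i<j$. The payoff to the first player is the indicator that the pair is separated, minus $\frac34t_{ij}$. By the proof of Theorem 3.8, against every distribution $\bar w$ on pairs some bisection has positive expected payoff. Apply the minimax theorem. ∎

We have not determined the integrality ratio exactly. A simple example with $A=1$, in the spirit of [8], limits the possible improvement. Take three disjoint stars with unit weights, each with an odd number $d$ of leaves. Choose unit vectors with $u_1+u_2+u_3=0$, and assign $u_r$ to the leaves of star $r$ and $-u_r$ to its centre. This shows that $A=1$.

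In any bisection, let $\mu_r$ be the average sign of the leaves of star $r$. Then $|\mu_1+\mu_2+\mu_3|\le3/d$. Two of the $\mu_r$ have the same sign, so $\sum_r|\mu_r|\le2+3/d$. At most a fraction $(1+|\mu_r|)/2$ of star $r$ is cut, and hence $B\le\frac56+\frac1{2d}$. The integrality ratio of (2.2) without triangle inequalities thus lies between $3/4$ and $5/6$.
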